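# Random Sampling for the Monomer-Dimer Model on a Lattice at Large Activity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monomer-dimer distribution on a graph with $n$ vertices and edge set $E$ gives a matching $M$ the weight $\lambda^{|M|}$. Van den Berg and Brouwer showed how to sample from it on the $d$-dimensional torus in $O(n(\ln n)^2)$ local steps, at the price of a factor $\lambda^{2d+1}$ for large $\lambda$. Later work lowered this factor to $\lambda^4\ln\lambda$. The older bound of Jerrum and Sinclair is nearly linear in $\lambda$, but cubic in $n$. We show that no such trade-off is needed. For $\lambda\ge1$ and fixed accuracy, the Jerrum-Sinclair chain mixes in $O(\lambda|E|\ln n\,\ln(\lambda n))$ steps on every bipartite graph, with small explicit constants. It mixes in $O(\lambda\ln(2\lambda)\,n\ln n)$ steps on subgraphs of $\mathbf Z^d$, on tori of even side, and on tori of odd side at least $C\sqrt\lambda\ln(2\lambda)$. For the class of subgraphs of $\mathbf Z^d$, $d\ge2$, this is optimal up to the factor $\ln(2\lambda)$. On the same tori, a variant that skips idle steps produces a sample in expected time $O(\sqrt\lambda\,\ln(2\lambda)\,n\ln n)$.

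*Mathematics Subject Classification:* 60J10, 60K35, 68W20, 82B20, 82C20.

*Key words and Phrases:* Random sampling, Monomer-dimer model, Mixing time, Bochner inequality, Logarithmic Sobolev inequality.

## 1 Introduction

The monomer-dimer model describes non-overlapping diatomic molecules on a graph. Heilmann and Lieb [17] proved that it has no phase transition at any finite activity. As the activity grows, however, the model approaches close packing, and correlations reach further and further. This paper concerns the cost of sampling in that regime.

Let $G=(\Lambda,E)$ be a finite simple graph with $n=|\Lambda|$ vertices, and let $\Omega(G)$ be the set of its matchings. The edges of a matching are called *dimers*, and the vertices it leaves uncovered are called *monomers*. For an *activity* $\lambda>0$ put

$$\mu_G(M)=\frac{\lambda^{|M|}}{Z(G)},\qquad Z(G)=\sum_{M\in\Omega(G)}\lambda^{|M|}. \tag{1.1}$$

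We use the abbreviations

$$\lambda'=\max\{1,\lambda\},\qquad \bar\lambda=\max\{\lambda,1/\lambda\}.$$

Both equal $\lambda$ in the case of main interest, $\lambda\ge1$.

Write $G-S$ for the graph obtained by deleting the vertex set $S$. The probability that $v$ is a monomer is $p_G(v)=Z(G-v)/Z(G)$. Summing over the possible partners of $v$ gives

$$\frac1{p_G(v)}=1+\lambda\sum_{w\sim v}p_{G-v}(w)\le 1+\lambda\deg(v). \tag{1.2}$$

So, if the degrees are at most $\Delta$, then $Z(G)\le(1+\lambda\Delta)^n$, and

$$1/\mu_G(M)\le\big((\Delta+1)\bar\lambda\big)^n\quad\text{for all }M\in\Omega(G). \tag{1.3}$$

The model has a Markov property. If $F\subset E$ and $M\setminus F$ is given, then $M\cap F$ has the monomer-dimer distribution on the graph formed by the edges of $F$ that do not meet $M\setminus F$.

We denote by $\Gamma_N$, $N\ge3$, the torus $(\mathbf Z/N\mathbf Z)^d$ with nearest-neighbour edges. The letter $C$ stands for positive constants which depend on $d$ only and may change from line to line. In particular, they never depend on $\lambda$.

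Van den Berg and Brouwer [4] gave a sampler for the torus whose running time is nearly linear in the volume. They pointed out (Remark 3.4 in [4]) that it depends much more strongly on $\lambda$ than the bound of Jerrum and Sinclair [18], so that neither result contains the other. In Section 3 we prove a bound that is nearly linear in the volume and in $\lambda$ simultaneously. We then reduce the cost of a sample on the torus to order $\sqrt\lambda\,n$, up to logarithms. The results are collected in Theorem 3.6. Besides the standard facts listed in Subsection 2.1, the only result used without proof is an entropy inequality of Cesi.

## 2 Preliminaries

We begin with some general facts about reversible chains. Next we describe the Jerrum-Sinclair chain and what is known about it. The last subsection contains the static estimates we need, with their dependence on $\lambda$.

### 2.1 Entropy and variational distance

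Let $\mu$ be a strictly positive probability distribution on a finite set. Norms, inner products and variances refer to $\mu$. Put $\mathrm{Ent}\,g=\mu(g\ln g)-\mu(g)\ln\mu(g)$. For a distribution $\nu$, the relative entropy is $D(\nu|\mu)=\mathrm{Ent}(\nu/\mu)$ and the variational distance is $d_V(\nu,\mu)=\frac12\|\nu/\mu-1\|_1$.

Let $-\mathcal L$ generate an irreducible continuous-time chain which is reversible for $\mu$, and let $\mathcal E(f)=\langle f,\mathcal Lf\rangle$. We use the following standard facts (see [15], and [21] for the first).

* **(F1)** $\mathrm{Ent}\,f^2\le\mathrm{Ent}\,(f-\mu(f))^2+2\,\mathrm{Var}\,f$.
* **(F2)** $\|f\|_2^2\ln(\|f\|_2^2/\|f\|_1^2)\le\mathrm{Ent}\,f^2$, by Jensen's inequality.
* **(F3)** $\nu(g)\le D(\nu|\mu)+\ln\mu(e^g)$, and $2d_V(\nu,\mu)^2\le D(\nu|\mu)$.
* **(F4)** If $\mathrm{Ent}\,f^2\le c\,\mathcal E(f)$ for all $f$, then the law $\nu_t$ of the chain satisfies $D(\nu_t|\mu)\le e^{-4t/c}D(\nu_0|\mu)$.

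The next lemma combines Nash's argument with the truncation method of [2].

**Lemma 2.1.** *Suppose that, for all $f\neq0$, we have $\gamma\,\mathrm{Var}\,f\le\mathcal E(f)$ and*

$$\|f\|_2^2\ln\frac{\|f\|_2^2}{\|f\|_1^2}\le\kappa\big(\mathcal E(f)+2\|f\|_2^2\big). \tag{2.1}$$

1. *Suppose $\min\mu\ge e^{-nb}$, where $n\ge1$. Then for every probability density $f$, every $s\ge0$ and $t=\frac\kappa2\ln n+s$,*
$$\|e^{-t\mathcal L}f-1\|_2\le e^{\kappa+b/2-\gamma s}.$$
2. *If $\gamma=1$ and $\kappa\ge5$, then $\mathrm{Ent}\,f^2\le145\,\kappa\,\mathcal E(f)$ for all $f$.*

*Proof.* 1. Let $f_t=e^{-t\mathcal L}f$ and $u(t)=\ln\|f_t\|_2^2$. Since $\|f_t\|_1=1$, (2.1) gives

$$u'=-2\mathcal E(f_t)/\|f_t\|_2^2\le-\tfrac2\kappa(u-2\kappa).$$

Also $u(0)\le nb$, so $u(\frac\kappa2\ln n)\le2\kappa+b$. During the remaining time $s$, the norm $\|f_t-1\|_2$ is multiplied by at most $e^{-\gamma s}$.

2. First let $f\ge0$ and $\|f\|_2=1$. For $j\ge1$ put $f_j=\min\{(f-2^j)_+,2^j\}$. Then $\sum_jf_j^2\le f^2$ and $\sum_j\mathcal E(f_j)\le\mathcal E(f)$. The support of $f_j$ has measure at most $4^{-j}$, so $\|f_j\|_1^2\le4^{-j}\|f_j\|_2^2$. Summing (2.1) over the nonzero $f_j$, we get

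$$\ln4\,\sum_j j\|f_j\|_2^2\le\kappa(\mathcal E(f)+2).$$

Where $2^{j+1}\le f<2^{j+2}$ we have $f^2\ln f^2\le48(\ln4)\,jf_j^2$, and where $f<4$ we have $f^2\ln f^2\le3f^2$. By homogeneity, and since $\mathcal E(|f|)\le\mathcal E(f)$, every real $f$ therefore satisfies

$$\mathrm{Ent}\,f^2\le48\kappa\,\mathcal E(f)+(96\kappa+3)\|f\|_2^2.$$

Apply this to $f-\mu(f)$, and use (F1) and $\mathrm{Var}\,f\le\mathcal E(f)$. The resulting constant is $144\kappa+5$. □

The following is Proposition 2.1 of Cesi [7], specialized to a finite space.

**Proposition 2.2.** *There are absolute constants $\epsilon_0,K_0>0$ with the following property. Let $X,Y$ be random variables under $\mu$ such that, for all their possible values $x,y$,*

$$\left|\frac{\mu(X=x,Y=y)}{\mu(X=x)\,\mu(Y=y)}-1\right|\le\epsilon\le\epsilon_0 .$$

*Then, for all $f$,*

$$\mathrm{Ent}\,f^2\le(1+K_0\epsilon)\,\mu\big[\mathrm{Ent}(f^2|X)+\mathrm{Ent}(f^2|Y)\big].$$

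Taking $f=1+sg$ and letting $s\to0$ gives the same inequality for variances.

### 2.2 The Jerrum-Sinclair chain and earlier bounds

At each step the chain of [18] stays put with probability $1/2$. Otherwise it picks an edge $e$ uniformly and proposes

* the *deletion* of $e$, if $e$ is a dimer;
* the *addition* of $e$, if both ends of $e$ are monomers;
* the *slide* in which $e$ replaces the dimer that meets it, if exactly one end of $e$ is a monomer.

In the remaining case nothing happens. A proposal $M\to M'$ is accepted with probability $\min\{1,\mu_G(M')/\mu_G(M)\}$. The transition matrix $P$ is reversible for $\mu_G$, and its mixing time is

$$\tau(\delta)=\min\{j:\ d_V(P^j(M,\cdot),\mu_G)\le\delta\text{ for all }M\}.$$

From now on we take

$$\mathcal L=2\lambda'|E|\,(I-P),\qquad\mathcal E(f)=\langle f,\mathcal Lf\rangle. \tag{2.2}$$

In the corresponding continuous-time chain, each possible deletion has rate $1$, each addition has rate $\lambda$, and each slide has rate $\lambda'$. These rates do not depend on the graph. The spectrum of $P$ lies in $[0,1]$, and $x^j\le e^{-j(1-x)}$ on this interval. So, if $f$ is the density of the point mass at $M$,

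$$d_V(P^j(M,\cdot),\mu_G)\le\tfrac12\|e^{-t\mathcal L}f-1\|_2\quad\text{whenever }j\ge2\lambda'|E|\,t. \tag{2.3}$$

We now recall the earlier bounds, for fixed $\delta$. Jerrum and Sinclair [18] give $\tau=O(\lambda'|E|n^2\ln(\lambda'n))$ on every graph. The algorithm of [4] runs their chain inside randomly placed boxes of the torus. It takes $O(n(\ln n)^2)$ steps, with a constant that contains the factor $\lambda^{2d}\lambda'$.

For fixed $\lambda$ the dependence on the volume is now well understood. Chen, Liu and Vigoda [12] proved that Glauber dynamics mixes in $O(|E|\ln n)$ steps when the degrees are bounded. Miao and Yin [20], building on [8], obtained $O_\lambda(|E|(\ln n)^2)$ on all graphs, both for Glauber dynamics and for $P$. On lattices there are also exact samplers with expected time $O_\lambda(n)$, due to Feng, Guo and Yin [16] and to Anand and Jerrum [1]. These rely on exact computations in balls whose radius grows with $\lambda$.

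The best joint dependence on $\lambda$ and $n$ that we know of, among bounds nearly linear in the volume, is due to Chen, Feng, Ju, Miao, Yin and Zhang [9, Theorem 12]. For maximum degree $\Delta$ it reads

$$\tau=O\big(\lambda'^{\,4}\,\Delta^2\ln(\lambda'\Delta)\,|E|\ln n\big). \tag{2.4}$$

### 2.3 Spatial dependencies and the density of monomers

For integers $r\ge1$ put

$$\varepsilon(r)=\ln(1+2d\lambda)\Big(1-\frac1{1+\sqrt{2d\lambda}}\Big)^{\lfloor(r-1)/2\rfloor}.$$

The next estimate is essentially that of Bayati, Gamarnik, Katz, Nair and Tetali [3]. We include its short proof.

**Lemma 2.3.** *Let $G$ have degrees at most $2d$, and let the vertex set $T$ be at distance at least $r\ge1$ from $v$. Then $|\ln p_G(v)-\ln p_{G-T}(v)|\le\varepsilon(r)$.*

*Proof.* For $r\le2$ this follows from (1.2). For $r\ge3$ use (1.2) twice:

$$p_G(v)=\frac1{1+s},\qquad s=\lambda\sum_{w\sim v}q_w,\qquad \frac1{q_w}=1+\lambda\sum_{y\sim w,\ y\ne v}p_{G-v-w}(y).$$

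The same formulas, with the same index sets, hold in $G-T$. Regard $\ln p_G(v)$ as a function of the real variables $\ln p_{G-v-w}(y)$, and put $a=\sqrt{2d\lambda}$. The $\ell^1$ norm of the gradient of this function is

$$\sum_w\frac{\lambda q_w(1-q_w)}{1+s}\le1-\frac{1+s^2/a^2}{1+s}\le1-\frac1{1+a}.$$

The first inequality is Cauchy-Schwarz. The second is clear for $s\le a$, and for $s\ge a$ it follows from $1+s^2/a^2\ge1+s/a$. Each $y$ is at distance at least $r-2$ from $T$, so the mean value theorem and induction finish the proof. □

For an edge set $F$, let $c(F)$ be the least constant such that $\mathrm{Ent}\,f^2\le c(F)\,\mathcal E(f)$ holds on every graph whose edges form a subset of $F$. For $F\subset E$, let $\mathcal E^F$ be the part of $\mathcal E$ that comes from transitions which change only edges of $F$.

**Lemma 2.4.** *There is an absolute constant $\eta_0\in(0,1/4)$ with the following property. Let $G$ have degrees at most $2d$, and let $E=F_1\cup F_2$. Suppose that the endpoints of $E\setminus F_1$ are at distance at least $r\ge1$ from those of $E\setminus F_2$, and that $\eta:=n\varepsilon(r)\le\eta_0$. Then*

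$$\mathrm{Ent}\,f^2\le(1+\eta/\eta_0)\max\{c(F_1),c(F_2)\}\,\big(\mathcal E(f)+\mathcal E^{F_1\cap F_2}(f)\big). \tag{2.5}$$

*This remains true if $\mathrm{Ent}\,f^2$ is replaced by $\mathrm{Var}\,f$, both here and in the definition of $c$.*

*Proof.* Let $X=M\setminus F_1$, $Y=M\setminus F_2$ and $G_0=(\Lambda,F_1\cap F_2)$. If the values $x$ and $y$ cover the vertex sets $S$ and $T$, then $\mu_G(X=x,Y=y)$ is proportional to $\lambda^{|x|+|y|}Z(G_0-S-T)$. Deleting the vertices of $S$ one at a time and applying Lemma 2.3 to each gives

$$e^{-\eta}\le\frac{Z(G_0-S-T)\,Z(G_0)}{Z(G_0-S)\,Z(G_0-T)}\le e^{\eta}.$$

Hence the joint law of $X$ and $Y$ is within a factor $e^{\pm4\eta}$ of the product of their laws. If $\eta_0$ is small enough, Proposition 2.2 applies with a factor of at most $1+\eta/\eta_0$. By the Markov property, $\mu_G[\mathrm{Ent}(f^2|X)]\le c(F_1)\mathcal E^{F_1}(f)$, and likewise for $Y$. Finally, $\mathcal E^{F_1}+\mathcal E^{F_2}\le\mathcal E+\mathcal E^{F_1\cap F_2}$. The proof for the variance is identical. □

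Fix $C_0=C_0(d)\ge10$ so large that

$$N\ge C_0\sqrt{\lambda'}\,\ln(2\lambda') \tag{2.6}$$

implies $N^d\varepsilon(\lfloor N/2\rfloor-1)\le\eta_0$. This is possible because, with $y=N/\sqrt{\lambda'}$, the latter expression is at most $Cy^d\lambda'^{\,d/2+1}e^{-y/C}$.

We call $\Gamma_N$ *admissible* if $N$ is even or (2.6) holds. Admissibility is preserved when $\lambda$ decreases. The theorem of [4] requires the torus to be larger than a box of side $(4d+2)\lambda$. So every torus it covers is admissible, apart from those whose side is below a constant depending on $d$.

Let $h(M)=n-2|M|$ be the number of monomers, and put $\Xi(z)=\sum_Mz^{h(M)}$. The distribution with activity $z^{-2}$ is then $z^{h(M)}/\Xi(z)$. Bounds of the following kind are known for transitive bipartite graphs; see [14, 19].

**Lemma 2.5.** *On an admissible torus, $0\le(\ln\Xi)'(z)\le2n$ for all $z\ge\lambda^{-1/2}$. If $N$ is even, this holds for all $z>0$.*

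*Proof.* We have $(\ln\Xi)'(z)=np/z$, where $p$ is the monomer probability at activity $z^{-2}$. So we must show that $p\le2z$.

Let $N$ be even, so that $G=\Gamma_N$ is bipartite, and let $uv$ be an edge. Take $M\in\Omega(G-u)$ and $M'\in\Omega(G-v)$. The component of $v$ in $M\cup M'$ is an alternating path from $v$, possibly trivial. It enters the colour class of $u$ only along edges of $M$, so it avoids $u$. Exchanging $M$ and $M'$ on this path defines a weight-preserving injection into $\Omega(G-u-v)\times\Omega(G)$. Therefore

$$p^2\le Z(G-u-v)/Z(G)=z^2\mu_G(uv\in M)\le z^2.$$

Now let $N$ be odd. In both $\Gamma_N$ and $\Gamma_{N+1}$, delete all vertices at distance at least $\lfloor N/2\rfloor$ from the origin. The remaining graphs are the same. By Lemma 2.3 and (2.6), each deletion changes the logarithm of the monomer probability at the origin by at most $1/4$. So $p\le e^{1/2}z$. □

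## 3 Random sampling on bipartite graphs and on the $d$-dimensional lattice

### 3.1 Description and motivation of the method

The coupling in [4] pays for the volume of a box, and the flows in [9] pay for the length of disagreement paths. Both grow with $\lambda$. We use instead an algebraic inequality in which no length scale appears. It concerns an auxiliary chain in which only the monomers of one colour class move.

Let $G$ be bipartite, with classes $A$ and $W$. An *option* of $a\in A$ is a neighbour of $a$, or the symbol $*$, meaning "unmatched". Put $\lambda_x=\lambda$ for $x\in W$ and $\lambda_*=1$. Write $M(a)$ for the option that $a$ uses in $M$, so that $\lambda^{|M|}=\prod_a\lambda_{M(a)}$.

The pair $(a,x)$ is *available* in $M$ if $x\ne M(a)$ and $x$ is either $*$ or a monomer adjacent to $a$. In that case $M^{ax}$ is the matching obtained by switching $a$ to $x$. The auxiliary chain makes this switch at rate $\lambda_x$. Its generator is $-H$, where

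$$Hf(M)=\sum_{(a,x)\text{ available}}g_{ax}(M),\qquad g_{ax}(M)=\lambda_x\big(f(M)-f(M^{ax})\big). \tag{3.1}$$

This chain is irreducible and reversible for $\mu_G$.

A *move* $m$ of $G$ consists of a vertex $a\in A$ and a set $\{x,y\}$ of two of its options, listed in some fixed order. Let $G_m$ be $G$ with $a$ and $\{x,y\}\cap W$ deleted. For $M\in\Omega(G_m)$ put

$$\nabla_mf(M)=f(M+ax)-f(M+ay),$$

where $M+a*$ means $M$. Thus $\nabla_mf$ is a function on the matchings of a smaller bipartite graph, and its norms will refer to $\mu_{G_m}$. The Dirichlet form of $H$ is

$$Q_G(f)=\langle f,Hf\rangle=\sum_mr_m\|\nabla_mf\|_2^2,\qquad r_m=\lambda_x\lambda_y\frac{Z(G_m)}{Z(G)}. \tag{3.2}$$

Every transition of $H$ is a transition of $\mathcal L$, where it has at least the same rate. Hence

$$Q_G\le\mathcal E. \tag{3.3}$$

We first prove a Bochner inequality for $H$, in the spirit of Boudou, Caputo, Dai Pra and Posta [6]. Dropping its second-order term gives a spectral gap. The closest earlier result on this point is that of Chen and Liu [11, Theorem D.1]. By a curvature method they bound the gap of Glauber dynamics on the common independent sets of two matroids, a class which includes bipartite matchings. We claim no priority for the gap by itself.

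A gap alone would cost a further factor $n$ in the mixing time. The key observation is that the second-order term is exactly a sum of the same Dirichlet forms on smaller graphs, so the inequality can be iterated. Keeping this term to improve a Poincaré inequality is familiar for log-concave measures [13]. Here the iteration yields a super-Poincaré inequality in the sense of Wang [22], and hence a logarithmic Sobolev inequality. Miao and Yin [20] also pass through a super-Poincaré inequality. They derive it differently, from localization and polynomial approximation, with constants that depend on $\lambda$.

On the lattice, Lemma 2.4 then removes the dependence on the volume. At this stage the correlation length enters only through its logarithm.

### 3.2 A bound on the number of steps

**Lemma 3.1.** *For every bipartite graph $G$, every $\lambda>0$ and every $f$,*

$$\|Hf\|_2^2\ \ge\ Q_G(f)+\sum_mr_m\,Q_{G_m}(\nabla_mf). \tag{3.4}$$

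*In particular, $\mathrm{Var}\,f\le Q_G(f)$.*

*Proof.* Write

$$Z(G)\|Hf\|_2^2=\sum_M\lambda^{|M|}\sum g_{ax}(M)\,g_{bx'}(M),$$

where the inner sum is over ordered pairs $(a,x),(b,x')$ that are available in $M$. We divide the terms into three classes:

1. $a\ne b$, and $x,x'$ are not the same vertex of $W$;
2. $a\ne b$ and $x=x'\in W$;
3. $a=b$.

In the first class the two switches commute. The corresponding moves $m=(a,\{x,M(a)\})$ and $m'=(b,\{x',M(b)\})$ involve disjoint sets of vertices, so $m'$ is a move of $G_m$.

Conversely, fix a move $m=(a,\{x,y\})$ of $G$, a move $m'=(b,\{x',y'\})$ of $G_m$, and a matching $M_0$ of $(G_m)_{m'}$. These data correspond to exactly four terms of the first class, one for each choice of $M(a)\in\{x,y\}$ and $M(b)\in\{x',y'\}$. All four have the coefficient $\lambda^{|M_0|}\lambda_x\lambda_y\lambda_{x'}\lambda_{y'}$. If $f_{ij}$, $i,j\in\{0,1\}$, are the values of $f$ at the four matchings, then

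$$\sum_{i,j}(f_{ij}-f_{1-i,j})(f_{ij}-f_{i,1-j})=(f_{00}-f_{01}-f_{10}+f_{11})^2=\big(\nabla_{m'}\nabla_mf(M_0)\big)^2.$$

So the first class contributes exactly $Z(G)\sum_mr_mQ_{G_m}(\nabla_mf)$.

In the second class, for each $M$ and each monomer $x\in W$,

$$\sum_{a\ne b}g_{ax}g_{bx}=\Big(\sum_ag_{ax}\Big)^2-\sum_ag_{ax}^2\ \ge\ -\sum_ag_{ax}^2.$$

Hence the second and third classes together contribute at least

$$\sum_a\sum_M\lambda^{|M|}\Big[\Big(\sum_xg_{ax}(M)\Big)^2-\sum_{x\ne*}g_{ax}(M)^2\Big]. \tag{3.5}$$

Fix $a$ and $M_0\in\Omega(G-a)$. Let $O$ be the set of options of $a$ that are compatible with $M_0$; it always contains $*$. Put $u_x=f(M_0+ax)$ and $S=\sum_{x\in O}\lambda_x$. The matchings $M_0+ay$, $y\in O$, contribute to the $a$-th term of (3.5) the weight $\lambda^{|M_0|}$ times

$$\sum_{y\in O}\lambda_y\Big[\Big(\sum_{x\in O}\lambda_x(u_y-u_x)\Big)^2-\sum_{x\in O\setminus\{*\}}\lambda_x^2(u_y-u_x)^2\Big].$$

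This expression equals

$$\sum_{\{x,y\}\subset O}\lambda_x\lambda_y\big(S-\lambda_x1_{x\ne*}-\lambda_y1_{y\ne*}\big)(u_x-u_y)^2.$$

The factor containing $S$ is at least $\lambda_*=1$. Summing over $a$ and $M_0$ shows that (3.5) is at least $Z(G)Q_G(f)$. This proves (3.4).

Finally, (3.4) shows that every eigenvalue $\theta$ of $H$ satisfies $\theta^2\ge\theta$. So the nonzero eigenvalues are at least $1$. □

We now iterate.

**Lemma 3.2.** *Let $n\ge2$, $B=\bar\lambda n$ and $K=B^{10}$. For every bipartite graph $G$ with at most $n$ vertices, every integer $k\ge0$ and every $f$,*

$$k\|f\|_2^2\le Q_G(f)+K^k\|f\|_1^2. \tag{3.6}$$

*Proof.* We use induction on $k$, for all these graphs simultaneously. The case $k=0$ is trivial.

Put $f_0=f-\mu_G(f)$ and $g=H^{-1/2}f_0$, where the inverse is taken on functions of mean zero. Then

$$\|Hg\|_2^2=Q_G(f),\qquad Q_G(g)=\sum_mr_m\|\nabla_mg\|_2^2=\|f_0\|_2^2.$$

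Apply Lemma 3.1 to $g$, and the induction hypothesis to each $\nabla_mg$ on $G_m$. This gives

$$Q_G(f)\ \ge\ (k+1)\|f_0\|_2^2-K^k\sum_mr_m\|\nabla_mg\|_1^2. \tag{3.7}$$

It remains to bound the last sum by a polynomial in $B$ times $\|f\|_1^2$.

Let $t_0=\frac n2\ln B$. By (1.3), $\|f\|_2\le e^{t_0}\|f\|_1$. The semigroup $e^{-tH}$ is a contraction of $L^1$, and $H$ has gap at least $1$, so

$$\|e^{-tH}f_0\|_1\le\min\{2,e^{t_0-t}\}\,\|f\|_1.$$

From the formula $g=\pi^{-1/2}\int_0^\infty t^{-1/2}e^{-tH}f_0\,dt$, split at $t_0$, we obtain

$$\|g\|_1^2\le\big(4\sqrt{t_0/\pi}+1\big)^2\|f\|_1^2\le(6n\ln B+2)\|f\|_1^2\le6nB\|f\|_1^2.$$

For a move $m=(a,\{x,y\})$, the matchings $M+ax$ and $M+ay$, $M\in\Omega(G_m)$, are all distinct. Hence

$$\|\nabla_mg\|_1\le\frac{Z(G)}{Z(G_m)\min\{\lambda_x,\lambda_y\}}\,\|g\|_1,$$

and therefore

$$r_m\|\nabla_mg\|_1^2\le\frac{Z(G)}{Z(G_m)}\cdot\frac{\max\{\lambda_x,\lambda_y\}}{\min\{\lambda_x,\lambda_y\}}\,\|g\|_1^2\le B^3\|g\|_1^2.$$

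Indeed, by (1.2), deleting a vertex divides $Z$ by at most $B$. Either three vertices are deleted and the second fraction is $1$, or two are deleted and it is $\bar\lambda\le B$.

There are at most $n^3/2$ moves, so the sum in (3.7) is at most $3B^8\|f\|_1^2$. Since $\|f\|_2^2\le\|f_0\|_2^2+\|f\|_1^2$, we conclude that

$$(k+1)\|f\|_2^2\le Q_G(f)+(3B^8K^k+k+1)\|f\|_1^2.$$

The last coefficient is at most $K^{k+1}$, because $k+1\le K^k$ and $B\ge2$. □

**Proposition 3.3.** *On a bipartite graph with $n\ge2$ vertices, $\mathrm{Var}\,f\le\mathcal E(f)$, and (2.1) holds with $\kappa=10\ln(\bar\lambda n)$. Consequently*

$$\mathrm{Ent}\,f^2\le1450\,\ln(\bar\lambda n)\,\mathcal E(f). \tag{3.8}$$

*Proof.* The variance bound follows from Lemma 3.1 and (3.3). Let $u=\ln(\|f\|_2^2/\|f\|_1^2)$ and $k=\lfloor u/\kappa\rfloor$. Since $\kappa=\ln K$, we have $K^k\|f\|_1^2\le\|f\|_2^2$. So (3.3) and (3.6) give

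$$\mathcal E(f)\ge(k-1)\|f\|_2^2\ge(u/\kappa-2)\|f\|_2^2,$$

which is (2.1). Now use the second part of Lemma 2.1. □

On the lattice the factor $n$ inside the logarithm can be removed. We follow the bisection scheme of [7].

**Proposition 3.4.** *On every finite subgraph of $\mathbf Z^d$, and on every admissible torus,*

$$\mathrm{Ent}\,f^2\le C\ln(2\bar\lambda)\,\mathcal E(f),\qquad\mathrm{Var}\,f\le4^d\,\mathcal E(f). \tag{3.9}$$

*Proof.* The variance bound is already known for bipartite graphs.

*Subgraphs of $\mathbf Z^d$.* For $0\le i\le d$, let $c_i(L)$ be the maximum of $c(F)$ over the edge sets of boxes whose first $i$ sides have length at most $3L/2$ and whose other sides have length at most $L$. Thus $c_d(L)=c_0(3L/2)$. We claim that

$$c_i(L)\le(1+CL^{-1/2})\,c_{i-1}(L)\quad\text{for }1\le i\le d\text{ and }L\ge L_0:=C_1\lambda'^{\,2}, \tag{3.10}$$

provided $C_1=C_1(d)$ is large enough.

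Consider a subgraph of a box counted by $c_i(L)$. We may assume that the $i$-th coordinate $x_i$ of the box ranges over $[0,\ell]$ with $L<\ell\le3L/2$. Put

$$r=\lfloor\sqrt L\rfloor,\qquad s=\Big\lfloor\frac L{4(r+1)}\Big\rfloor,\qquad t_j=\lceil L/2\rceil+(j-1)(r+1)\quad(1\le j\le s).$$

For given $j$, let $F_1$ consist of the edges that lie in $\{x_i\le t_j+r\}$, and $F_2$ of those that lie in $\{x_i\ge t_j\}$. Both sets are contained in boxes counted by $c_{i-1}(L)$. The endpoints of their complements are at distance at least $r$.

Since $\sqrt{\lambda'}\le L^{1/4}$, the quantity $\eta$ of Lemma 2.4 is at most $CL^d(\ln L)\,e^{-L^{1/4}/C}$. This is at most $\eta_0L^{-1/2}$ if $C_1$ is large. The $s$ overlaps $F_1\cap F_2$ are pairwise disjoint. Averaging (2.5) over $j$ therefore gives the factor $(1+L^{-1/2})(1+1/s)$, which proves (3.10).

Apply (3.10) at the scales $(3/2)^kL_0$, $k\ge0$. The product of all the factors is at most $C$. So, for every $L$, (3.8) gives

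$$c_0(L)\le C\,c_0(L_0)\le C\ln\big(\bar\lambda(L_0+1)^d\big)\le C\ln(2\bar\lambda).$$

*Tori that satisfy (2.6).* Take any subgraph of the torus and a coordinate $i$. Let $F_1$ omit the edges between the layers $x_i=0$ and $x_i=1$. Let $F_2$ omit those between the layers $x_i=\lfloor N/2\rfloor$ and $x_i=\lfloor N/2\rfloor+1$. By the choice of $C_0$, Lemma 2.4 applies. It bounds the constant of the subgraph by $4\max\{c(F_1),c(F_2)\}$. After doing this in each of the $d$ coordinates we are left with subgraphs of boxes. The total loss is $4^d$, both for the entropy and for the variance.

*Even tori that do not satisfy (2.6).* These are bipartite and have $\ln n\le C\ln(2\lambda')$, so (3.8) suffices. □

### 3.3 Skipping the idle steps

For large $\lambda$, most steps of $P$ choose an edge with no monomer at either end and change nothing. As in Bortz, Kalos and Lebowitz [5], such steps can be skipped. We charge unit cost for an arithmetic operation, an array access, or the generation of a uniform or exponential random variable.

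Consider the torus at activity $\alpha\ge1$. Keep the monomers and the dimers in two arrays, with pointers to their positions. In state $M$, advance the clock by an exponential time of rate

$$R(M)=|M|+2d\alpha\,h(M). \tag{3.11}$$

Then, with probability $|M|/R(M)$, delete a uniformly chosen dimer. Otherwise choose a uniform monomer $w$ and a uniform neighbour $v$ of $w$. If $v$ is covered, replace its dimer by $vw$. If not, add $vw$ with probability $1/2$.

This simulates the chain generated by $-\mathcal L$ exactly, at cost at most $C$ per event.

Lemma 2.5 says that monomers are rare in equilibrium. To keep them rare during the run as well, we raise the activity gradually.

**Summary of the algorithm and the main result**

Let $\Gamma_N$ be admissible, $\lambda\ge1$ and $0<\delta<1$. If $N$ is even we also allow $\lambda=\infty$, which stands for the uniform distribution on perfect matchings. Put

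$$\xi=\min\{\sqrt\lambda,\,n\},\qquad J=\lfloor\log_2\xi\rfloor,\qquad\xi_j=2^{j-J}\xi,\qquad T=C_2\ln(2\xi)\ln(n/\delta),$$

where $C_2=C_2(d)$ is sufficiently large.

1. Start from the empty matching.
2. For $j=0,\dots,J$, run the continuous-time chain at activity $\xi_j^2$ for time $T$.
3. If $\lambda\le n^2$, output the final matching $M$. Otherwise output it with probability $(n/\sqrt\lambda)^{h(M)}$, where $0^0=1$, and start again if it is rejected.

**Lemma 3.5.** *Step 2 has expected cost at most $Cn\xi T$. The law of its final matching is within variational distance $\delta/100$ of the monomer-dimer distribution with activity $\xi^2$.*

*Proof.* Let $z_j=1/\xi_j$, so that $1/n\le z_j\le1$ and $z_0>1/2$. Let $\mu_j$ be the equilibrium distribution of stage $j$, and $\nu_j$ the law at the end of that stage. By Lemma 2.5,

$$\mu_j(2^h)=\Xi(2z_j)/\Xi(z_j)\le e^{2nz_j}.$$

So (F3) gives, for every distribution $\nu$,

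$$(\ln2)\,\nu(h)\le D(\nu|\mu_j)+2nz_j. \tag{3.12}$$

We show by induction that the relative entropy with respect to $\mu_j$ is at most $Cnz_j$ at the start of stage $j$, and at most $(\delta/100)^2$ at its end. The first bound implies the second, by (F4), Proposition 3.4 and the choice of $C_2$.

For $j=0$ the first bound follows from (1.3). For $j\ge1$ we have $z_{j-1}=2z_j$, and so $\mu_{j-1}\le2^h\mu_j$. Together with (3.12) at stage $j-1$, this yields

$$D(\nu_{j-1}|\mu_j)\le D(\nu_{j-1}|\mu_{j-1})+(\ln2)\,\nu_{j-1}(h)\le2+4nz_j\le6nz_j.$$

This completes the induction. The claim about variational distance follows from (F3).

The relative entropy does not increase during a stage. By (3.12), the expected number of monomers is therefore at most $Cnz_j$ throughout stage $j$. By (3.11), the expected number of events in that stage is at most $(n+C\xi_j^2nz_j)T\le Cn\xi_jT$. Finally, $\sum_j\xi_j\le2\xi$. □

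**Theorem 3.6.** *Let $\lambda>0$ and $0<\delta<1$, and let $G=(\Lambda,E)$ have $n$ vertices and at least one edge.*

*(a) If $G$ is bipartite, the Jerrum-Sinclair chain has spectral gap at least $1/(2\lambda'|E|)$, and*

$$\tau(\delta)\le2\lambda'|E|\,\Big[(5\ln n+11)\ln(\bar\lambda n)+\ln\delta^{-1}\Big]. \tag{3.13}$$

*(b) If $G$ is a subgraph of $\mathbf Z^d$ or an admissible torus, then*

$$\tau(\delta)\le C\lambda'|E|\,\Big[\ln(2\bar\lambda)\ln n+\ln\delta^{-1}\Big]. \tag{3.14}$$

*(c) Let $G$ be an admissible torus and $\lambda\ge1$, with $\lambda=\infty$ allowed if $N$ is even. Then the output of the algorithm above is within variational distance $\delta$ of $\mu_G$, and its expected cost is at most*

$$C\,\xi\ln(2\xi)\;n\ln(n/\delta),\qquad\xi=\min\{\sqrt\lambda,\,n\}. \tag{3.15}$$

*The constant $C$ depends on $d$ only.*

*Proof.* (a) The gap is given by Proposition 3.3 and (2.2). By the same proposition and (1.3), Lemma 2.1 applies with $\gamma=1$, $b=\ln(\bar\lambda n)$ and $\kappa=10b$. It bounds the $L^2$ distance by $2\delta$ at time

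$$t=(5\ln n+10.5)\,b+\ln\frac1{2\delta}.$$

Now use (2.3). Rounding up to an integer is harmless, since $2\lambda'|E|\ln2>1$.

(b) By Proposition 3.4, (F2) and (1.3), Lemma 2.1 applies with $\gamma=4^{-d}$, $\kappa=C\ln(2\bar\lambda)$ and $b=\ln((2d+1)\bar\lambda)$. Again use (2.3).

(c) For $\lambda\le n^2$ this is Lemma 3.5. If $\lambda>n^2$, then (2.6) fails, so $N$ is even. An exact sample at activity $n^2$ would be accepted with probability $\Xi(\lambda^{-1/2})/\Xi(1/n)$. This is at least $e^{-2}$ by Lemma 2.5. Given acceptance, its law would be exactly $\mu_G$. The actual sample is within $\delta/100$ of an exact one. So it is accepted with probability at least $1/10$, and its conditional law is within $2e^2\delta/100\le\delta$ of $\mu_G$. By Wald's identity, restarting multiplies the expected cost by at most $10$. □

**Corollary 3.7.** *Fix $d$ and $\delta$. On a torus of even side, a $\delta$-approximate sample can be generated in expected time $O(n^2(\ln n)^2)$, uniformly in $1\le\lambda\le\infty$. In particular, this holds for uniform dimer coverings.*

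Polynomial-time sampling of dimer coverings of these tori goes back to Kenyon, Randall and Sinclair [19]. See [10] for recent algorithms for perfect matchings in general bipartite graphs.

The first power of $\lambda'$ in (3.13) and (3.14) cannot be lowered.

**Proposition 3.8.** *Let $G\subset\mathbf Z^2$ consist of $k\ge16$ disjoint unit squares. For every $\lambda>0$, the gap of $P$ is at most $5/(2\lambda'|E|)$, and*

$$\tau(1/2)\ge\tfrac1{10}\,\lambda'|E|\,\ln(|E|/64).$$

*Proof.* On one square, let $f$ be the number of horizontal dimers minus the number of vertical ones. Then

$$Z\,\mathrm{Var}\,f=4\lambda+8\lambda^2,\qquad Z\,\mathcal E(f)=4\lambda+4\lambda^2+16\lambda\lambda'.$$

So on one square $\mathcal L$ has an eigenvalue $\theta\in(0,5]$. Normalize a corresponding eigenfunction $\phi$ so that $\max\phi=\|\phi\|_\infty=1$, and let $\phi_i$ be its copy on the $i$-th square. Put $\gamma=\theta/(2\lambda'|E|)\le1/2$. Then $P\phi_i=(1-\gamma)\phi_i$, and $P(\phi_i\phi_l)=(1-2\gamma)\phi_i\phi_l$ for $i\ne l$.

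Start the chain with all $\phi_i=1$. After $j$ steps, $\sum_i\phi_i$ has mean $k(1-\gamma)^j$. Its variance is at most $k$, because $1-2\gamma\le(1-\gamma)^2$ makes the covariances nonpositive. In equilibrium it has mean $0$ and variance at most $k$. By Chebyshev's inequality, the variational distance is at least

$$1-\frac8{k(1-\gamma)^{2j}}\ \ge\ 1-\frac{8e^{4\gamma j}}k.$$

This exceeds $1/2$ for $j<\ln(k/16)/(4\gamma)$. Since $|E|=4k$, the claim follows. □

**Remark 3.9.** For $\lambda\ge1$ and fixed $d$ and $\delta$, the bounds on an admissible torus compare as follows.

| Result | Order of the cost |
|---|---|
| Jerrum and Sinclair [18] | $\lambda\,n^3\ln(\lambda n)$ |
| Van den Berg and Brouwer [4] | $n(\ln n)^2$, with a factor $\lambda^{2d+1}$ in the constant |
| Chen et al. [9] | $\lambda^4\ln(2\lambda)\,n\ln n$ |
| Theorem 3.6(b) | $\lambda\ln(2\lambda)\,n\ln n$ |
| Theorem 3.6(c) | at most $\sqrt\lambda\,\ln(2\lambda)\,n\ln n$ |

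### 3.4 Remarks

1. The gain over earlier work lies in the joint dependence on $\lambda$ and $n$. For fixed $\lambda$, the exact samplers of [1, 16] remain faster by a factor $\ln n$. For $\lambda<1$, the term $\ln(1/\lambda)$ in Theorem 3.6 comes from the logarithmic Sobolev inequality, and we have not tried to remove it.

2. On even tori with $d\ge2$, the entropy bound in (3.9) is sharp up to the factor $\ln(2\bar\lambda)$. Let $f$ be the indicator of a perfect matching $M$. Only deletions are possible from $M$, so $\mathcal E(f)=\frac n2\mu_G(M)$. There are at least $2^{n/4}$ perfect matchings, so $\mathrm{Ent}\,f^2\ge\frac n4(\ln2)\,\mu_G(M)$. This does not show that the mixing time on the full torus is of order $\lambda n\ln n$. It may be smaller than on the subgraphs of Proposition 3.8. Nor do we claim that $\sqrt\lambda$ in (3.15) is optimal.

3. Lemma 3.1 uses the bipartition to give each dimer a single endpoint about which it may slide. We do not know whether (3.13) holds on all graphs, or whether (3.14) holds on odd tori that violate (2.6).
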